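\documentclass[a4paper]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Odd Chain Out:\\ Blockchain Compatibility with More Than Two Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jia and Yin showed that an entrant facing one incumbent joins the dominant EVM chain, and that an EVM-incompatible chain is its worst option. We ask what happens when there are more firms. We keep their two periods, myopic users and complete lock-in between virtual machines (VMs). We assume weak network effects, a covered first period, and bounded, possibly correlated tastes with a regular density. In every pricing equilibrium, pure or mixed, profits are those of a second-price auction up to an explicit error. A firm that is alone on its VM bids twice its stand-alone value, and any other firm bids that value once. When stand-alone values are large relative to tastes, this reverses the duopoly conclusions. An entrant facing two or more EVM incumbents picks the incompatible chain without subsidy and takes almost the whole market, even if that chain delivers little more than half the value. When three or more firms choose among equally good VMs, they never all choose the same one. With i.i.d.\ log-concave tastes and small enough network effects, complete fragmentation under symmetric pricing nevertheless leaves every firm worse off than a common chain.
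\end{abstract}

\section{Introduction}
A developer who launches a blockchain application chooses a chain, and with it a virtual machine (VM). Users move easily among chains that run the Ethereum Virtual Machine (EVM), and with difficulty between those and chains such as Solana or Algorand. Jia and Yin \cite{JY} model this choice with one incumbent and one entrant. Their entrant joins the incumbent's chain. An incompatible chain is its least profitable option, because lock-in provokes a price war, and so such a chain needs the largest subsidy to attract it. They conclude that developers tip to one chain.

In a duopoly, a firm that leaves the EVM does two things at once. It locks in its own users, and it leaves its rival alone on the EVM, which locks in the rival's users too. With two incumbents the second effect disappears, since an EVM user who cannot leave the EVM can still change firms. This raises two questions:
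\begin{enumerate}
\item Who keeps the rent from lock-in when some VMs host several competing firms?
\item Does the market still tip to one chain? If not, do the firms gain?
\end{enumerate}

An example shows what is at stake. Take the Hotelling model of \cite{JY}, with stand-alone value $k$ and transport cost $s$, and add an identical copy of the incumbent. The two copies charge zero in both periods. On the EVM, the entrant earns at most $s/4$. On the incompatible chain it can pay every user to join and then charge them all the highest price they will bear. This yields $k-2s+\alpha(2+2N_3-N_1)$, which exceeds $2s$ under Assumption~1 of \cite{JY}.

We show that the reversal holds for differentiated firms and in all equilibria. Throughout, tastes are bounded and have a regular density, network effects are weak, and the first period is covered. Call a firm \emph{lone} if no rival shares its VM. Theorem~\ref{thm:auction} says that profits are approximately those of a second-price auction in which lone firms bid $2k$ and the others bid $k$. Thus the rent survives only when exactly one firm is lone. The error bounds do not depend on the number of firms, and no refinement of first-period strategies is needed.

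For large $k$, three consequences follow. First, an entrant facing at least two EVM incumbents chooses the incompatible chain, even when that chain is much worse (Theorem~\ref{thm:entry}). If the chains are equally good, this choice needs only a positive fraction of users to be myopic, under a convention about empty VMs (Proposition~\ref{prop:foresight}).

Second, suppose that $n\ge3$ firms choose simultaneously, without randomizing, among $m$ equally good VMs. Then at least $\min\{m,n/2\}$ VMs are used. If $n$ is odd and $m\ge n$, every firm is lone (Theorem~\ref{thm:structure}).

Third, the firms may all regret this. With i.i.d.\ log-concave tastes and small network effects, all lone firms earn less under symmetric pricing than they would on a common chain (Theorem~\ref{thm:dilemma}). So the profit ranking of \cite{JY} survives, but from three firms on it no longer predicts the firms' choices.

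\paragraph{Literature review}
That firms compete away the rent from lock-in is a central theme of the switching cost literature \cite{Kl,FK}. Compatibility choice with switching costs has been studied in duopoly \cite{GM,Ch,JMN,JY}. Innocenti and Menicucci \cite{IM} study partial compatibility among three firms in a mix-and-match model. The closest earlier result is that of Miao \cite{Mi}, who shows that firms facing myopic consumers can profit from incompatibility. His mechanism is a price floor created by overlapping generations, which protects several incompatible firms at once. There is no such floor here, and two lone firms destroy each other's rent.

Two ideas behind our auction are known. A compatible rival commits a firm to low future prices \cite{FG}, and an exclusive ability to collect later payments from naive consumers acts like a cost advantage \cite{GL,HKM}. What is new, to our knowledge, is the description of profits for every grouping of firms into standards and every equilibrium, and the resulting classification of the groupings that can arise. One obstacle is that asymmetric Bertrand games can have equilibria sustained by loss-making threats \cite{Bl}. We show that taste heterogeneity makes such threats negligible. Our last result uses the random utility model of \cite{PS,CN} and a monotonicity property of its demand (cf.\ \cite{Qu}).

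\section{Model Description}

\paragraph{Blockchain platforms.} There are finitely many chains, each running one of $m\ge2$ VMs. Each chain has an existing user base in $[0,N]$. A product built on VM $v$ has stand-alone value $k_v>0$. In \cite{JY}, chains $P_1$ and $P_2$ run the EVM and $P_3$ runs a second VM.

\paragraph{Firms.} There are $n\ge2$ firms with zero costs and no discounting. Each sits on one chain. We write $N(i)$ for the base of firm $i$'s chain and $k_i$ for the value of its VM. A firm is \emph{lone} if it is the only firm on its VM. A VM with several firms is \emph{shared}. When firm $i$ charges $p_i$, we call $u_i=k_i-p_i$ its \emph{offer}.

\paragraph{Blockchain users.} There is a unit mass of myopic users. Each has a taste vector $\varepsilon\in[0,s]^n$ that stays the same in both periods. Buying from $i$ gives her
\[
u_i+\varepsilon_i+\alpha\bigl(N(i)+\text{current sales of all firms on $i$'s chain}\bigr),
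\]
where $\alpha\ge0$. Buying nothing gives zero.

\begin{Assumption}\label{as}
\leavevmode
\begin{enumerate}
\item Tastes have a density that is positive almost everywhere on $[0,s]^n$. The conditional density of each $\varepsilon_i$ given the other coordinates is at most $\Lambda$.
\item $a:=\alpha(N+1)\le s/4$ and $4n\alpha\Lambda\le1$.
\end{enumerate}
\end{Assumption}
This assumption is maintained throughout. Part 1 replaces the Hotelling line of \cite{JY}, and part 2 plays the role of their bound on $\alpha$. Put $H=5s/4$. Taste and network benefit together always lie in $[0,H]$.

\paragraph{Incompatibility and lock-in.} In period 2 a user can buy from any firm on the VM that she chose in period 1, or buy nothing. She cannot change VM.

\paragraph{Timeline.} Fix any $L\ge2\max_vk_v+2H$.
\begin{itemize}
\item Period 0: The firms that are free to choose pick chains simultaneously.
\item Period 1: Firms make offers in $[0,L]$, and users buy. Prices can thus be negative. They are at most $k_i$, so the market is covered.
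\item Period 2: Firms set prices in $[0,L]$, and users buy again.
\end{itemize}

\begin{Definition}[Equilibrium]
A pricing equilibrium is a subgame perfect equilibrium of periods 1 and 2 for a given placement of the firms. Prices may be mixed, and a public random draw is allowed between the two periods. An equilibrium is a subgame perfect equilibrium of the whole game with pure chain choices.
\end{Definition}

\section{Equilibrium analysis and implications}
We solve the game backwards. We first bound profits for every placement, and then study the choice of chains.

\subsection{Demand and second-period prices}

\paragraph{Demand.} Consider any subpopulation of mass $M>0$ and the firms available to it. Let $q_i$ be the sales of firm $i$. Changing the utility of one product by $t$ moves a mass of at most $\Lambda t$. So the map from conjectured to actual sales has $\ell^1$ Lipschitz constant at most $2n\alpha\Lambda\le1/2$. Users' choices are therefore unique up to null sets. They are Lipschitz in the offers and, in total variation, in the subpopulation. We use three further facts.
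\begin{itemize}
\item[(F1)] If $q_i>0$, then $u_i\ge-H$ and $u_i\ge u_j-H$ for all $j$.
\item[(F2)] If $u_i\ge0$ and $u_i\ge u_j+H$ for all $j\neq i$, then $q_i=M$. In particular, a firm that sells anything would sell to everyone by offering $2H$ more.
\item[(F3)] Let the firms randomize independently, and take any two of them. For one of the two, every offer close enough to the minimum of its support sells at most $2M/3$, whatever the other firms draw.
\end{itemize}
The first two are immediate. For (F3), let $t_i,t_j$ be the minima of the two supports. After relabeling, the users with $\varepsilon_i+\alpha N(i)+t_i\ge\varepsilon_j+\alpha N(j)+t_j$ have mass at most $M/2$. If $u_i\le t_i+\eta$ and $u_j\ge t_j$, every customer of $i$ satisfies this inequality up to an error $\eta+\alpha M$. Hence $q_i\le M/2+\Lambda(\eta+\alpha M)\le5M/8+\Lambda\eta$.

Pricing equilibria exist. By continuity, the convex hull of the second-period mixed equilibrium payoffs is nonempty, compact, bounded and upper hemicontinuous in the first-period offers. Simon and Zame \cite{SZ} prove that on compact metric strategy spaces, such a correspondence has a measurable selection whose game has a mixed Nash equilibrium. The public draw implements the selection.

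\paragraph{Period 2.} Consider a VM with value $k$ that has attracted mass $M>0$.
\begin{itemize}
\item[(S1)] A lone firm $i$ charges at least $k$ and earns between $kM$ and $(k+s+a)M$. If customers of mass at least $H/k$ have $\varepsilon_i\le y$, it earns at most $(k+y+a)M$.
\item[(S2)] On a shared VM, some firm never charges more than $6H$. The firms jointly earn at most $7HM$.
\end{itemize}
For (S1), everyone buys at price $k$ and nobody buys above $k+s+a$. A price above $k+y+a$ loses the customers in question, so it yields at most $(k+H)(M-H/k)\le kM$.

For (S2), apply (F3) to two of the firms. Suppose the firm it selects has positive profit. Take an optimal price $p>2H$ near the top of its support, if there is one, and let $\rho>0$ be its probability of selling. By (F2), $(p-2H)M\rho\le\frac23pM\rho$, so $p\le6H$. If instead its profit is zero, some rival never charges more than $H$, since otherwise a small positive price would be profitable. In both cases (F1) shows that all sales are at prices of at most $7H$.

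\subsection{Who keeps the lock-in rent}\label{sec:auction}
Define the \emph{bid} of firm $i$ and its \emph{lead} by
\[
b_i=\begin{cases}2k_i&\text{if $i$ is lone,}\\ k_i&\text{otherwise,}\end{cases}
\qquad\qquad
\Delta_i=\Bigl(b_i-\max_{j\ne i}b_j\Bigr)^+ .
\]
From now on $u_i$ and $q_i$ refer to period 1. Fix a pricing equilibrium. By (S1) and (S2), firm $i$'s total payoff given the offers is
\begin{equation}\label{eq:pay}
(b_i-u_i)q_i+R_i,\qquad R_i\ge0 .
\end{equation}
For a lone firm, $R_i\le Hq_i$. On a shared VM, the $R_i$ sum to at most $7H$ times the VM's first-period sales. Let $\pi_i\ge0$ be the equilibrium profit. Call an offer \emph{optimal} if it earns $\pi_i$ in expectation. Almost every offer that is used is optimal. Label the firms so that $b_1\ge b_2\ge\cdots$, and write $\beta=b_2$.

\paragraph{Upper bound.} Apply (F3) to firms 1 and 2, and let $i$ be the firm it selects. Take an optimal offer $u$ that never sells more than $2/3$, and let $\rho$ be its probability of selling. By (F2), $(b_i-u)^+\rho\le\pi_i+2H$. Therefore
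\[
\pi_i\le\tfrac23(b_i-u)^+\rho+7H\le\tfrac23(\pi_i+2H)+7H,
\]
which gives $\pi_i\le25H$.

For $j\ne i$, take an optimal offer $u'$ within $H$ of the top of $j$'s support. Let $\rho'$ be the probability that all firms other than $i$ and $j$ offer at most $u'+H$. By (F1), $\pi_j\le(b_j-u')^+\rho'+7H$. By (F2), firm $i$ can secure $(b_i-u'-2H)^+\rho'$. Since $b_i\ge\beta$,
\[
\pi_j\le\pi_i+(b_j-b_i)^++9H\le\Delta_j+34H .
\]

\paragraph{Lower bound.} We show that $\pi_1\ge\Delta-6\sqrt{H\Delta}$, where $\Delta=\Delta_1$. We may assume $\Delta>36H$. Firm 1 is then lone, because firms on a shared VM have equal bids. Put $W=\max_{j\ne1}u_j$ and $Q=1-q_1$. If $W\le\beta$ almost surely, the offer $\beta+H$ earns at least $\Delta-H$. So assume $\Pr(W>\beta)>0$.

\emph{Step 1: high rival offers sometimes sell, that is, $\E[Q\one\{W>\beta\}]>0$.} Suppose not. Take an optimal offer $u$ of firm 1 for which $Q=0$ almost surely on $\{W>\beta\}$. Let $T_j$ be the top of $j$'s support. By independence and continuity, $Q=0$ when every rival offers $T_j$. Tastes have full support, so
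\[
u+\alpha(N(1)+1)\ge T_j+\alpha N(j)+s\qquad\text{for all }j\neq1 .
\]
Hence $u>0$, and $u$ wins the whole market against every draw of the rivals.

Now lower $u$ by $\eta$. Then $Q=O(\eta)$ uniformly. A user who leaves for $j$ has $\varepsilon_j-\varepsilon_1\ge s-\eta-2\alpha Q$, so
\[
Q\le n\Lambda^2(\eta+2\alpha Q)^2=O(\eta^2).
\]
Firm 1's second-period revenue is Lipschitz in its set of customers. Its payoff thus rises by $\eta-O(\eta^2)$, a contradiction.

\emph{Step 2: high rival offers must break even.} For each $j\ne1$, the payoff \eqref{eq:pay} has nonnegative expectation on $\{u_j>\beta\}$. We sum these expectations. By (F1), any rival that sells has $u_j\ge W-H$, so
\[
\sum_{j\ne1}(b_j-u_j)q_j\one\{u_j>\beta\}\le-(W-\beta-H)\,Q\,\one\{W>\beta\}.
\]
The corresponding terms $R_j$ sum to at most $7HQ\one\{W>\beta\}$. Therefore
\begin{equation}\label{eq:even}
\E\bigl[(W-\beta-8H)\,Q\,\one\{W>\beta\}\bigr]\le0 .
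\end{equation}

\emph{Step 3: very high rival offers are rare.} By Steps 1 and 2, there is an offer $u$ of firm 1 conditional on which both inequalities hold. Given $u$, with positive probability $Q>0$ and $W\le\beta+8H$. So $u\le\beta+9H$ by (F1).

Let $z\ge10H$ and $\gamma=\Pr(W>\beta+z)$. Given $u$, we have $Q=1$ on $\{W>\beta+z\}$. The conditional form of \eqref{eq:even} gives $(z-8H)\gamma\le8H(1-\gamma)$, that is, $\gamma\le8H/z$. Take $z=3\sqrt{H\Delta}$. By offering $\beta+z+H$, firm 1 earns at least
\[
(\Delta-z-H)\Bigl(1-\frac{8H}{z}\Bigr)\ge\Delta-z-\frac{8H\Delta}{z}\ge\Delta-6\sqrt{H\Delta}.
\]

All other firms have lead zero, so we have proved the following.

\begin{Theorem}\label{thm:auction}
For every placement of the firms, every pricing equilibrium and every firm $i$,
\[
\Delta_i-6\sqrt{H\Delta_i}\;\le\;\pi_i\;\le\;\Delta_i+34H .
\]
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:auction}.} Suppose all VMs have the same value $k$. If no firm is lone, there is no rent to collect. If several firms are lone, they compete it away, as in \cite{JY}. If exactly one firm is lone, it earns about $k$. Its rivals will not match its introductory offer, because they could not recover the cost later.

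\paragraph{The leader's rivals.} We next show that a large lead leaves the other firms almost nothing. Let $\Delta\to\infty$ with $b_1/\Delta$ bounded. Then $\theta=\pi_1/(b_1+H)$ is bounded away from zero. By \eqref{eq:pay} and (F1), every optimal offer $u$ of firm 1 satisfies
\begin{equation}\label{eq:theta}
\pi_1\le(b_1-u+H)\,\E[q_1\mid u],\qquad \Pr(W\le u+H)\ge\theta .
\end{equation}
For any level $w$, firm 2 can offer $w+2H$ and win everyone with probability at least $\theta\Pr(u_1\le w)$. Hence
\begin{equation}\label{eq:low}
(\beta-w-2H)\,\theta\Pr(u_1\le w)\le\pi_2\le34H .
\end{equation}
Take $w=\beta-\sqrt{H\Delta}$. Then $\Pr(u_1\le w)\to0$, and optimal offers above $w$ have $\E[q_1\mid u]\ge\pi_1/(\Delta+\sqrt{H\Delta}+H)\to1$. So $\E Q\to0$.

Next fix an optimal $u$, and let $A=\{W\le u+3H\}$ and $x=b_1-u+H\ge\pi_1$. Comparing $u$ with $u+4H$ gives
\[
(x-5H)\Pr(A)\le\pi_1\le x\bigl(\Pr(A)-\E[Q\one_A\mid u]\bigr),
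\]
so $\E[Q\one_A\mid u]\le5H/\pi_1$.

Let $t$ be the minimum of firm 1's support, and let $j\ne1$. By \eqref{eq:theta}, the event $\{u_j\le t+2H\}$ has probability at least $\theta$. If $j$ sells on this event, (F1) gives $u_1\le t+3H$, $W\le u_1+3H$ and $u_j\ge t-H$. Taking the expectation of \eqref{eq:pay} on this event,
\[
\theta\pi_j\le7H\,\E Q+(\beta-t+H)^+\Pr(u_1\le t+3H)\,\frac{5H}{\pi_1}.
\]
By \eqref{eq:low}, $(\beta-t+H)^+\Pr(u_1\le t+3H)\le34H/\theta+6H$. So $\pi_j\to0$.

\begin{Proposition}\label{prop:all}
Fix $s$, and let $\Delta_1\to\infty$ with $b_1/\Delta_1$ bounded. Uniformly over pricing equilibria, firm 1's expected first-period market share tends to one and every other firm's profit tends to zero.
\end{Proposition}

\subsection{The entrant's choice}
Return to the three chains of \cite{JY}. Let $n-1\ge2$ incumbents sit on the EVM chains $P_1$ and $P_2$, with value $k$. An entrant may join them or choose $P_3$, with value $k'$.

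On the EVM its lead is zero, so it earns at most $34H$. On $P_3$ its lead is $\Delta=(2k'-k)^+$. If $\Delta\ge100H$, it earns at least $\Delta-6\sqrt{H\Delta}\ge40H$ there.

For welfare, note that everyone buys in period 1. By (S1) and (S2), a user on a VM with value $k_v\ge6H$ generates on average a total surplus of $2k_v+O(H)$ over the two periods. Together with Proposition~\ref{prop:all}, this gives the following.

\begin{Theorem}\label{thm:entry}
Suppose there are at least two EVM incumbents and $\Delta=2k'-k\ge100H$.
\begin{enumerate}
\item In every equilibrium the entrant chooses $P_3$.
\item A lump-sum subsidy that draws it to an EVM chain must be at least $\Delta-6\sqrt{H\Delta}-34H$.
\item Let $k'=\lambda k$ with $\lambda\in(\frac12,1]$ fixed, and let $k\to\infty$. The entrant's expected market share tends to one. Total surplus is $\lambda+o(1)$ times what it would be with the entrant on the EVM.
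\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:entry}.} (1) The subsidy ranking of \cite{JY} is reversed. The incompatible chain needs no subsidy, while a compatible chain must pay almost the whole lock-in rent. (2) A worse chain can displace a better one, at the cost of almost half the total surplus. (3) Competition on Ethereum can hurt users. Let $k'=k$. With one incumbent, all leads are zero and users keep $2k-O(H)$. With two incumbents, the entrant leaves and users keep $k+o(k)$.

\paragraph{Forward-looking users.} Let $k'=k$, and suppose that only a fraction $\phi\in(0,1)$ of users are myopic. The others maximize their expected payoff over both periods. On a shared VM with no users any prices are optimal, so we require that some firm charge at most $6H$ there too, as in (S2).

If the entrant joins the EVM, first-period choices do not affect later options, and the bound $34H$ still holds. Suppose it chooses $P_3$, and call it firm 1. Inequality \eqref{eq:even} still holds with $\beta=k$, because all incumbents lead to the same second period.

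A forward-looking user gets at least $W+k-6H$ from the EVM. If $q_1>0$, she gets at most $u_1+2H$ from the entrant, by (S1). An optimal offer with positive expected sales has $u_1\le2k+H$. Hence $Q\ge1-\phi$ almost surely on $\{W>k+9H\}$. For $y\ge H$, \eqref{eq:even} now gives
\[
\Pr(W>k+8H+y)\le\frac{8H}{(1-\phi)y}.
\]
Outside this event, the offer $k+9H+y$ wins every myopic user at a margin of at least $k-9H-y$. Taking $y=\sqrt{Hk}$ proves the following.

\begin{Proposition}\label{prop:foresight}
In this variant, for fixed $\phi\in(0,1)$, the entrant earns at least $\phi k-O(\sqrt k)$ in every pricing equilibrium on $P_3$. For large $k$ it therefore chooses $P_3$ in every equilibrium.
\end{Proposition}
We do not prove existence of equilibrium in this variant. The rest of the paper assumes myopic users.

\subsection{When every firm chooses}\label{sec:all}
From now on all VMs have the same value $k$, and every firm picks a chain. We first need finer bounds for placements with at least two lone firms.

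\paragraph{Firms on shared VMs sell nothing.} Apply (F3) to two lone firms, and let $i$ be the one it selects. Suppose $\pi_i>0$. Take an optimal offer $2k-x$ near the minimum of its support, with probability of selling $\rho>0$. Either $x\le2H$ or
\[
(x-2H)\rho\le\pi_i\le\tfrac23(x+H)\rho ,
\]
so $x\le8H$. If instead $\pi_i=0$, some other firm never offers less than $2k-H$, since otherwise an offer just below $2k$ would be profitable for $i$.

In both cases some firm always offers at least $2k-8H$. By (F1), all sales are at offers of at least $2k-9H$. The firms on shared VMs then jointly earn at most $16H-k$ per unit sold. For $k>16H$ they sell nothing almost surely and earn zero.

\paragraph{Lone firms earn a positive amount.} Put $\eta=s/24$. Let $T$ be the highest point of any support, attained by firm $j$, and take an optimal offer $u_j\ge T-\eta$. Consider the users with
\[
\varepsilon_l\le\eta\ \text{ for all }l\ne j,\qquad s/4+2\eta\le\varepsilon_j\le s/4+3\eta .
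\]
They always buy from $j$, so $j$ is lone. Their mass is positive and independent of $k$. For large $k$, (S1) gives $0\le\pi_j\le(2k-u_j+s/2+3\eta)\,\E[q_j\mid u_j]$. Hence $T\le2k+s/2+4\eta$.

Now let any lone firm $i$ offer $2k-\eta$. It earns at least $\eta$ per customer, and it wins every user with $\varepsilon_i>\max_{l\ne i}\varepsilon_l+23s/24$. These users have positive mass. So there is a constant $c>0$, depending only on the taste distribution, such that for all large $k$,
\begin{equation}\label{eq:c}
\text{every lone firm earns at least $c$, and its offers lie in }[2k-9H,\,2k+s].
\end{equation}

\paragraph{Chain choices.} Take $k\ge100H$ large enough that \eqref{eq:c} holds and that, when exactly one firm is lone, all others earn less than $c$. The latter is possible by Proposition~\ref{prop:all}. Then a firm on a shared VM earns less than $c$ whenever some firm is lone.

Consider an equilibrium in which some VM is unused and some VM is shared. If there were a lone firm, a firm on a shared VM could move to the unused one and earn at least $c$, which is a gain. So no firm is lone. If some VM hosted three or more firms, one of them could move and become the only lone firm. Its profit would rise from at most $34H$ to at least $40H$. So every VM in use hosts exactly two firms.

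Conversely, let $m\ge n\ge3$ and let all firms be lone. A firm that joins another's VM leaves at least one lone firm behind, so its profit falls below $c$. It remains to consider moves that keep every firm lone. Suppose every VM has a chain with a common base $N_0$, and at most one chain has a different base. Fix one pricing equilibrium for the subgame with all bases equal to $N_0$. For each $i$, fix one for the subgame in which $i$ is on the exceptional chain. If some firm earns more on that chain, place it there, and otherwise leave that chain empty. No move that keeps every firm lone is then profitable.

\begin{Theorem}\label{thm:structure}
Let $n\ge3$ firms choose among $m\ge2$ VMs of equal value $k$. There is a $k_0$, depending only on the taste distribution, such that the following hold for $k\ge k_0$.
\begin{enumerate}
\item In every equilibrium, either all VMs are used, or all firms are lone, or every VM in use hosts exactly two firms. In particular, at least $\min\{m,n/2\}$ VMs are used, and the firms never all choose the same VM.
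\item If $m\ge n$ and $n$ is odd, all firms are lone in every equilibrium.
\item Suppose $m\ge n$, every VM has a chain with base $N_0$, and at most one chain has a different base. Then there is an equilibrium in which all firms are lone.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:structure}.} The market is multi-chain even though all VMs are equally good and network effects favor a common chain. When a spare VM is available, the only possible form of sharing is a pair. A member of a pair cannot leave without making its partner lone as well. The duopoly of \cite{JY} is the case in which this one pair is the whole industry.

\subsection{Does fragmentation pay?}
Now let the $\varepsilon_i$ be i.i.d.\ with log-concave density $f$ and distribution function $F$. For a price vector $x$, put
\[
D_i(x)=\Pr(\varepsilon_i-x_i\ge\varepsilon_j-x_j\text{ for all }j).
\]

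\paragraph{Same blockchain.} On a common chain the network benefits cancel. Demand $D_i$ is log-concave in $x_i$, so the symmetric solution of the first-order conditions is a static equilibrium \cite{PS,CN}. It is
\[
p^S=\frac{1}{n\,\E f(\max_{j\ne i}\varepsilon_j)} .
\]
For $k\ge p^S$, charging $p^S$ twice is a pricing equilibrium. Each firm earns $\pi^S=2p^S/n$.

\paragraph{All firms lone.} Write $x_i=2k-u_i$, so that \eqref{eq:pay} reads $x_iq_i+R_i$. We claim that as $k\to\infty$ and $\alpha\to0$, this payoff converges uniformly on $[-2s,12s]^n$ to
\[
G_i(x)=\bigl(2x_i-\min_jx_j\bigr)D_i(x).
\]
First, $|q_i-D_i|\le\Lambda a$. Put $\ell=x_i-\min_jx_j$. Every customer of $i$ has $\varepsilon_i\ge\ell-a$, so $R_i\ge(\ell-a)q_i$. Conversely, fix $\eta>0$ and let $a\le\eta$. If $\ell+3\eta\le s$, the users with $\varepsilon_j\le\eta$ for $j\ne i$ and $\varepsilon_i\in[\ell+2\eta,\ell+3\eta]$ buy from $i$. Their mass is bounded below uniformly in $\ell$, so (S1) gives $R_i\le(\ell+3\eta+a)q_i$ for large $k$. If $\ell+3\eta>s$, the same bound follows from the first part of (S1). This proves the claim.

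By \eqref{eq:c}, equilibrium values of $x_i$ lie in $[-s,9H]$, which is interior to $[-2s,12s]$. So every sequence of pricing equilibria with $k\to\infty$ and $\alpha\to0$ has a subsequence converging weakly to a mixed equilibrium of $G$, with convergent profits. Symmetry and purity pass to the limit. It suffices to prove strict inequalities for such a limit.

In the limit, profits are at least $c$, and every support point is optimal by continuity. The lowest point of all the supports earns that point times a market share. So all support points are positive.

\paragraph{The most expensive firm.} Suppose $d_j=x_i-x_j\ge0$ for all $j$, and let $g=-\partial D_i/\partial x_i$. By symmetry $D_i\le1/n$. We claim that if $D_i>0$, then
\begin{equation}\label{eq:haz}
p^Sg\ge D_i,\quad\text{with strict inequality unless }d=0 .
\end{equation}
Let $K(y)=\prod_{j\ne i}F(y-d_j)$. Then $D_i=\int_0^sfK$ and $g=\int_0^sf\,dK$. Integrating by parts, with $f(s)$ the left limit,
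\[
\frac{g}{D_i}=\frac{f(s)K(s)}{\int fK}+\frac{\int(-f'/f)\,fK}{\int fK}.
\]
At $d=0$ this equals $1/p^S$. For $d\ne0$, the ratio $K/F^{n-1}$ is nondecreasing and nonconstant, because $F$ is log-concave. So the first term is at least its value at $d=0$, strictly if $f(s)>0$. Since $-f'/f$ is nondecreasing, Chebyshev's association inequality gives the same for the second term, strictly unless $f'/f$ is constant. In that last case $f(s)>0$. This proves \eqref{eq:haz}.

Let $\tau_j$ be the top of $j$'s support. Put $\bar x=\max_j\tau_j=\tau_i$ and $\tau=\min_j\tau_j$. When $i$ plays $\bar x$, its margin is $\mu=2\bar x-\min_jx_j>0$. Lowering $x_i$ reduces this margin at rate $r=1$ if all rivals play $\bar x$, and at rate $r=2$ otherwise. Optimality gives $\E[\mu g-rD_i]\le0$. By \eqref{eq:haz},
\[
p^S(\mu g-rD_i)\ge(\mu-2p^S)D_i ,
\]
with strict inequality whenever $D_i>0$. Hence $\E[(\mu-2p^S)D_i]<0$. This yields
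\[
\pi_i<2p^S/n=\pi^S\qquad\text{and}\qquad\delta:=p^S-\bar x+\tau/2>0 ,
\]
where the second inequality uses $\mu\ge2\bar x-\tau$. In a symmetric equilibrium, all firms earn $\pi_i$.

\paragraph{The other firms.} Suppose the equilibrium is pure or $n=2$. Let $j\ne i$ play $\tau_j$, and put $y_l=x_l-\frac12\min_hx_h$ for every $l$. Then $G_j=2y_jD_j(y)$ with $y_j>0$. Every rival $l$ has $y_l\le\bar x-\tau/2=p^S-\delta$. This is clear for a pure equilibrium, and for $n=2$ it holds because $y_i$ increases with $x_i$.

Add $\delta$ to every coordinate of $y$, and then raise the rivals' coordinates to $p^S$. This does not lower $D_j$. Since $p^S$ is a static best reply to itself,
\[
G_j\le\frac{y_j}{y_j+\delta}\cdot\frac{2p^S}{n}<\pi^S .
\]

\begin{Theorem}\label{thm:dilemma}
Let tastes be i.i.d.\ and log-concave, and let all $n\ge2$ firms be lone on VMs of equal value $k$. There are $k_1$ and $\alpha_1>0$ such that, for $k\ge k_1$ and $\alpha\le\alpha_1$:
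\begin{enumerate}
\item In every pricing equilibrium, some firm earns strictly less than $\pi^S$.
\item Every firm earns strictly less than $\pi^S$ if the pricing equilibrium is symmetric or pure, or if $n=2$.
\end{enumerate}
\end{Theorem}

\paragraph{Implications of Theorem~\ref{thm:dilemma}.} (1) For $n=2$, both firms do better on a common chain, so the main comparison of \cite{JY} holds in our model too. The reversal in Theorem~\ref{thm:entry} comes from the third firm. (2) Let $m\ge n\ge3$, with equal bases. When all firms are lone, period 1 is a symmetric continuous game on a compact interval, and such a game has a symmetric mixed equilibrium \cite{BD}. Under the conditions of Theorems~\ref{thm:structure} and~\ref{thm:dilemma}, the choice of VM is then a prisoner's dilemma. Complete fragmentation is an equilibrium and a common chain is not, although every firm would earn more on the common chain.

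\section{Conclusion}
The value of incompatibility to a firm depends on whether its rivals are still compatible with each other. When stand-alone values are large and network effects are weak, a firm that is the only one alone on its VM keeps almost the whole lock-in rent. Tipping to one VM is therefore possible only in a duopoly, even when a common chain is better for all firms.

We have not determined whether placements in pairs can be equilibria for even $n\ge4$ when spare VMs exist. Nor do we know whether every firm loses from fragmentation in asymmetric mixed equilibria with $n\ge3$. Our constants are not optimized, and strong network effects remain to be studied.

\end{document}
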